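# Rényi Size Bounds Above Order One: The Critical Base and the Gain from Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Uotila and Lu bound the output size of a conjunctive query with functional dependencies by a Rényi entropy program. For orders $\alpha<1$, they show that its value is either at most one or infinite. We determine how much is gained by taking $\alpha>1$. For a query with color number $C>1$, the program is finite exactly when the base of the logarithm, which represents the input size, is below $(C/(C-1))^{\alpha/(\alpha-1)}$. Without dependencies, we obtain its value in closed form.

For full queries without dependencies, admitting all quantum states leaves this critical base unchanged. This follows from a dimension-independent Shearer-type inequality for Schatten norms, with a constant that depends on the query. Entanglement can nevertheless increase the value. Every $n$-party state with $n\ge3$ satisfies $\sum_j\|\mathrm{Tr}_j\rho\|_\infty\le1+\frac{n\sqrt{n-1}}2\|\rho\|_\infty$, and the coefficient is optimal, whereas $n-1$ suffices for classical states. For every $\alpha>4$, the extremal states separate the classical and quantum bounds polynomially along a family of queries and bases.

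## 1 Introduction

Entropy is the standard tool for bounding the output of a conjunctive query. Shearer's lemma gives the AGM bound [2]. Gottlob, Lee, Valiant, and Valiant (GLVV) incorporated functional dependencies and introduced the color number $C(Q)$ [3]. Optimizing over all Shannon entropy vectors gives the true exponent [4], but the Shannon inequalities alone do not [5, 6].

Uotila and Lu [1] replace Shannon entropy with Rényi entropy of order $\alpha\in(0,1)$. Their dichotomy shows that the resulting program detects only whether $C(Q)>1$. Orders above one are a natural way to try to improve this. The constraints of the program keep their meaning there, and Rényi entropies then obey non-homogeneous inequalities [7, 8]. Hence the base $b$ of the logarithm, which is set to the size of the largest input relation, begins to matter.

In this paper, we find the limits of that improvement. Write
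$$q=\frac{\alpha}{\alpha-1},\qquad \delta=1-C(Q)\bigl(1-b^{-1/q}\bigr),\tag{1}$$
with $q=1$ when $\alpha=\infty$. Table 1 gives an overview.

| Range | Classical states, no dependencies | Classical states, any dependencies | All states, full query, no dependencies |
|---|---|---|---|
| $0<\alpha<1$ [1] | $\infty$ | $\infty$ | $\infty$ |
| $\alpha>1,\ \delta\le0$ | $\infty$ | $\infty$ | $\infty$ |
| $\alpha>1,\ \delta>0$ | $\delta^{-q}$ | in $[\delta^{-q},(2^m/\delta)^q]$ | in $[\delta^{-q},(K/\delta)^q]$ |

*Table 1. The size bound $b^{\text{value}}$ for a query with $m$ atoms and $C(Q)>1$. The constant $K$ depends only on the query.*

Our contributions are the following.

- We show that the color number determines exactly when the program is finite, under arbitrary dependencies. Without dependencies, we compute its value (Theorem 3).
- We prove a Shearer-type inequality for quantum states. It shows that entanglement does not move the critical base of a full query without dependencies (Theorem 4).
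- For the Loomis–Whitney queries, we find the best constant in that inequality at $\alpha=\infty$. We also show that the constant is unbounded over these queries for every $\alpha>4$ (Theorem 5).

Section 2 fixes the notation, and Section 3 recalls the earlier results that we extend. Section 4 contains the new results and their proofs. Sections 5 and 6 give consequences and open cases.

**Related research.** Linden, Mosonyi, and Winter [7] showed that non-negativity is the only homogeneous inequality for quantum Rényi entropies of order $\alpha>1$. They left open which other constraints exist beyond Audenaert's inequality for disjoint subsystems [8] and their refinement of it. Classical Tsallis entropy is strongly subadditive for $\alpha>1$ [9]. Without dependencies, this gives finiteness for $b<(C/(C-1))^{1/(\alpha-1)}$, which falls short of the critical base. The quantum version of that strong subadditivity is false [10].

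The case $\alpha=\infty$ is related to the spin alignment problem [11]. A three-qubit counterexample of Song and Chen [12] implies that the constant for the triangle query is at least about $1.003$. Theorem 5 gives the exact value $3/(2\sqrt2)\approx1.061$ and its analogue for every $n$.

Several ideas in the proofs come from earlier work. We use Audenaert's duality argument [8] and an induction in the style of Finner [13]. Our classical construction generalizes Lemma 5 of [7]. Lemma 4 below is a quantitative, finite-dimensional version of the graded-algebra proof of the HVZ theorem for many-body Hamiltonians [14].

## 2 Prerequisites

### 2.1 Conjunctive queries and the color number

Let $Q=R_0(u_0)\leftarrow R_{i_1}(u_1)\wedge\dots\wedge R_{i_m}(u_m)$. We treat each $u_j$ as a nonempty subset of $V=u_1\cup\dots\cup u_m$. The query is *full* if $u_0=V$. Let $\mathcal F$ be a set of functional dependencies between variables, with nonempty left-hand sides.

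A set $Z\subseteq V$ is *closed* if it contains the right-hand side of every dependency whose left-hand side it contains. Intersections of closed sets are closed, and $\mathrm{cl}(S)$ is the smallest closed superset of $S$. A table satisfies $\mathcal F$ exactly when, for any two rows, the set of variables on which they agree is closed.

A *coloring* assigns sets of colors to the variables so that, for each color, the variables lacking it form a closed set. The *color number* $C(Q)$ is the largest ratio between the number of colors on the head and the maximum number on a body atom [3]. Let $\mathcal Z$ be the family of closed sets $Z$ with $u_0\not\subseteq Z$.

**Lemma 1.** *The color number is the common value of the following linear programs:*
$$\max\Big\{\sum_{Z\in\mathcal Z}y_Z:\ y\ge0,\ \sum_{Z:\,u_j\not\subseteq Z}y_Z\le1\ \text{ for all } j\in[m]\Big\},\tag{2}$$
$$\min\Big\{\sum_{j=1}^mw_j:\ w\ge0,\ \sum_{j:\,u_j\not\subseteq Z}w_j\ge1\ \text{ for all } Z\in\mathcal Z\Big\}.\tag{3}$$

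*Proof.* Colors absent from the head can be deleted. A coloring is then a choice of an integer multiplicity for each $Z\in\mathcal Z$. Program (2) has a rational optimum, so scaling shows that its value is $C(Q)$. Program (3) is its dual. ∎

If $\mathcal F=\emptyset$, the constraints of (3) say that $\sum_{j:\,v\in u_j}w_j\ge1$ for every $v\in u_0$. Such a $w\ge0$ is a *fractional edge cover* of $u_0$.

### 2.2 Rényi entropies and Schatten norms

All alphabets are finite, and all Hilbert spaces have finite but unrestricted dimension. For $S\subseteq V$, let $\mathcal H_S=\bigotimes_{v\in S}\mathcal H_v$, with $\mathcal H_\emptyset=\mathbb C$. We write $\rho_S$ for a reduced state and $p_S$ for a marginal distribution.

In sums and products, operators are extended by identities. The Schatten norm of an operator on $\mathcal H_S$ is computed on $\mathcal H_S$, before any such extension.

For $1<\alpha\le\infty$, the Rényi entropy in base $b>1$ is $H_\alpha(\rho)=-q\log_b\|\rho\|_\alpha$. Therefore
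$$H_\alpha(\rho)\le1\iff\|\rho\|_\alpha\ge b^{-1/q}.\tag{4}$$
We use Hölder's inequality $|\mathrm{Tr}\,\rho X|\le\|\rho\|_\alpha\|X\|_q$ together with its equality case,
$$\|\rho\|_\alpha=\max\{\mathrm{Tr}\,\rho X:\ X\ge0,\ \|X\|_q=1\}.\tag{5}$$
Every such $X$ satisfies $X\le1$. The same statements hold for distributions and $\ell_\alpha$-norms.

### 2.3 The two programs

**Definition 1.** The *classical value* $h_{\alpha,b}(Q)$ is the supremum of $H_\alpha(p_{u_0})$ over distributions $p$ whose support satisfies $\mathcal F$ and which have $H_\alpha(p_{u_j})\le1$ for all $j\in[m]$. For $\mathcal F=\emptyset$, the *quantum value* $h^{\mathrm{qu}}_{\alpha,b}(Q)$ is the corresponding supremum over all states on $\mathcal H_V$.

For finite $\alpha\neq1$, the classical value is the value of the program in [1]. Indeed, [1] shows for all these orders that the pinching constraint selects the classical states, and that the entropy equalities then express $\mathcal F$. The quantum value is obtained by dropping the pinching constraint.

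The soundness argument of [1] also works at every order. Let $b=\mathrm{rmax}(D)\ge2$ be the size of the largest relation of a database $D$ whose relations satisfy $\mathcal F$. The uniform distribution on one witness per answer is feasible, so $|Q(D)|\le b^{h_{\alpha,b}(Q)}$.

## 3 Earlier Rényi bounds

We extend the following two results.

**Theorem 1 (Uotila and Lu [1]).** *Let $0<\alpha<1$ and $Q=\mathrm{chase}(Q)$. If $C(Q)=1$, then $h_{\alpha,b}(Q)\le1$. If $C(Q)>1$, then $h_{\alpha,b}(Q)=\infty$.*

**Theorem 2 (Audenaert [8]).** *For $\alpha>1$, every bipartite state satisfies $\|\rho_A\|_\alpha+\|\rho_B\|_\alpha\le1+\|\rho_{AB}\|_\alpha$.*

**Example 1.** The triangle query $R_0(x,y,z)\leftarrow R_1(y,z)\wedge R_2(x,z)\wedge R_3(x,y)$ has $C=3/2$, with optimal weights $w_j=1/2$. Its value is infinite for $\alpha<1$. Theorem 2 does not apply to its atoms, because they overlap. We need an inequality that allows both overlaps and fractional weights.

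## 4 Size bounds with Rényi entropy above order one

Throughout this section, $1<\alpha\le\infty$, and $q$ and $\delta$ are given by (1). We write $x_+=\max(x,0)$.

### 4.1 A Shearer inequality for classical states

The quantity $1-\|p\|_\alpha$ is Arimoto's entropy [15], up to a factor. We first show that it obeys Shearer's inequality.

**Lemma 2.** *If $w$ is a fractional edge cover of $V$ by sets $u_1,\dots,u_m$, possibly empty, then every distribution satisfies*
$$1-\|p\|_\alpha\le\sum_jw_j\bigl(1-\|p_{u_j}\|_\alpha\bigr).$$

*Proof.* Let $f_j\ge0$ be a function of $x_{u_j}$ with $\|f_j\|_q\le1$, and set
$$g(x)=1-\sum_jw_j\bigl(1-f_j(x_{u_j})\bigr).\tag{6}$$
We claim that $\|g_+\|_q\le1$. This suffices: if the $f_j$ attain (5) for the marginals, then
$$1-\sum_jw_j(1-\|p_{u_j}\|_\alpha)=\mathbb E_p\,g\le\|p\|_\alpha\|g_+\|_q.$$

We prove the claim by induction on $|V|$. For $V=\emptyset$, it says that $g\le1$, which is clear. Otherwise, choose $v\in V$ and fix all other coordinates. As a function of $x_v$, we have $g=z-\kappa$, where
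$$z=\sum_{j:\,v\in u_j}w_jf_j\ge0,\qquad \kappa=\Big(\sum_{j:\,v\in u_j}w_j-1\Big)+\sum_{j:\,v\notin u_j}w_j(1-f_j)\ge0,$$
and $\kappa$ does not depend on $x_v$.

Take norms over $x_v$ only. Since $z\le\|z\|_q$ pointwise, we have $(z-\kappa)_+\le z\,(1-\kappa/\|z\|_q)_+$ whenever $\|z\|_q>0$. Hence, in all cases,
$$\|(z-\kappa)_+\|_q\le(\|z\|_q-\kappa)_+.$$

If $v\in u_j$, let $f'_j$ be the $q$-norm of $f_j$ over $x_v$. Otherwise, let $f'_j=f_j$. By the triangle inequality, $\|z\|_q-\kappa\le g'$, where $g'$ is (6) formed from the $f'_j$. Taking the $q$-norm over the remaining coordinates gives $\|g_+\|_q\le\|g'_+\|_q$. We still have $\|f_j'\|_q\le1$, and $w$ covers $V\setminus\{v\}$, so the induction hypothesis applies. ∎

### 4.2 The critical base

We can now prove the first main result.

**Theorem 3 (Critical base).** *Let $Q$ have $m$ atoms and arbitrary dependencies $\mathcal F$, and let $b>1$.*

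1. *If $\delta\le0$, then $h_{\alpha,b}(Q)=\infty$.*
2. *If $\delta>0$, then $q\log_b(1/\delta)\le h_{\alpha,b}(Q)\le q\log_b(2^m/\delta)$.*
3. *If $\delta>0$ and $\mathcal F=\emptyset$, then $h_{\alpha,b}(Q)=q\log_b(1/\delta)$.*

*In particular, if $C=C(Q)>1$, the value is finite exactly when $b<(C/(C-1))^q$.*

*Proof.* Let $y$ and $w$ be optimal in (2) and (3).

*Step 1: the lower bounds.* Put $t=\min(1-b^{-1/q},1/C)$ and fix an integer $M\ge1$. For $Z\in\mathcal Z$ and $i\in[M]$, let $x^{Z,i}$ be the tuple with value $0$ on $Z$ and the symbol $(Z,i)$ everywhere else. Give it mass $ty_Z/M$. Give the all-zero tuple the remaining mass $1-Ct=\delta_+$.

Two distinct tuples agree exactly on a set of the form $Z$ or $Z\cap Z'$, so the support satisfies $\mathcal F$. By (2), the marginal on each $u_j$ gives the zero tuple mass at least $1-t\ge b^{-1/q}$. Thus the distribution is feasible by (4).

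Since $u_0\not\subseteq Z$, the head projection of $x^{Z,i}$ contains the symbol $(Z,i)$. The head marginal therefore has mass $\delta_+$ at zero and at most $1/M$ at every other point. It follows that $\|p_{u_0}\|_\alpha\le\delta_++M^{-1/q}$. Letting $M\to\infty$ proves part 1 and the lower bounds in parts 2 and 3.

*Step 2: the upper bound with dependencies.* Let $p$ be feasible. Choose $f_j$ attaining (5) for $p_{u_j}$, and define $g$ by (6). Then $\mathbb E_p\,g\ge\delta$.

For $J\subseteq[m]$, let $S_J=\bigcup_{j\in J}u_j$. Call $J$ *generating* if $u_0\subseteq\mathrm{cl}(S_J)$. If $J$ is not generating, then (3) with $Z=\mathrm{cl}(S_J)$ gives $\sum_{j\notin J}w_j\ge1$.

Fix $x$, and put each $j$ into a random set $J$ independently with probability $f_j(x_{u_j})$. Then
$$g(x)=\mathbb E_J\Big[1-\sum_{j\notin J}w_j\Big]\le\Pr[J\text{ is generating}]\le\sum_{J\text{ generating}}\ \prod_{j\in J}f_j(x_{u_j}).$$

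Each product has $q$-norm at most one as a function of $x_{S_J}$, because the map $x_{S_J}\mapsto(x_{u_j})_{j\in J}$ is injective. Its expectation under $p$ is therefore at most $\|p_{S_J}\|_\alpha$. For generating $J$, the head is a function of $x_{S_J}$ on the support of $p$. Merging outcomes cannot decrease the $\alpha$-norm, so $\|p_{S_J}\|_\alpha\le\|p_{u_0}\|_\alpha$. Summing over $J$ gives $\delta\le2^m\|p_{u_0}\|_\alpha$, which proves part 2.

*Step 3: the upper bound without dependencies.* Apply Lemma 2 to $p_{u_0}$ and the sets $u_j\cap u_0$. Since $\|p_{u_j\cap u_0}\|_\alpha\ge\|p_{u_j}\|_\alpha\ge b^{-1/q}$, we obtain $\|p_{u_0}\|_\alpha\ge\delta$. ∎

**Example 2.** For the triangle at $\alpha=2$, the size bound $b^{h_{2,b}(Q)}$ equals $4b/(3-\sqrt b)^2$ when $b<9$. It is infinite for $b\ge9$.

### 4.3 A Shearer inequality for quantum states

The preceding proofs fix the values of variables, which is impossible for overlapping operators that do not commute. Instead, we keep track of the subsystems on which each product of operators acts. The case $q=1$ of the next lemma is closely related to the overlap estimates in [11].

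**Lemma 3 (Overlapping products).** *Let $X$ act on $\mathcal H_S$ and $Y$ on $\mathcal H_T$. Then $XY$, as an operator on $\mathcal H_{S\cup T}$, satisfies $\|XY\|_q\le\|X\|_q\|Y\|_q$ for all $1\le q\le\infty$.*

*Proof.* The case $q=\infty$ is immediate. For $q=1$, singular value decompositions reduce the claim to $X=|\phi\rangle\langle\phi'|$ and $Y=|\psi\rangle\langle\psi'|$ with unit vectors. Then
$$XY=(|\phi\rangle\otimes 1_{T\setminus S})\,\Gamma\,(1_{S\setminus T}\otimes\langle\psi'|),\qquad \Gamma_{zx}=\sum_y\overline{\phi'_{xy}}\,\psi_{yz},$$
where $x,y,z$ index bases of $\mathcal H_{S\setminus T}$, $\mathcal H_{S\cap T}$, and $\mathcal H_{T\setminus S}$. The outer factors are contractions. The matrix $\Gamma$ is a product of two matrices of Hilbert–Schmidt norm one, so $\|\Gamma\|_1\le1$.

A bilinear map that is contractive at both endpoints of a complex interpolation scale is contractive at every intermediate point [16, Theorem 4.4.1]. Complex interpolation between the trace norm and the operator norm gives exactly the Schatten norms, which proves the remaining cases. ∎

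Let $\mathcal A_V$ be the set of families $a=(a_S)_{S\subseteq V}$, where $a_S$ is an operator on $\mathcal H_S$. Sums and adjoints are taken componentwise, and scalars are placed in the component $\emptyset$. Define
$$(aa')_W=\sum_{S\cup T=W}a_Sa'_T,\qquad |a|=\sum_S\|a_S\|_q,\qquad \pi_W(a)=\sum_{S\subseteq W}a_S,$$
where $\pi_W(a)$ acts on $\mathcal H_W$. Lemma 3 gives $|aa'|\le|a||a'|$. Each $\pi_W$ preserves sums, products, and adjoints, and $\|\pi_W(a)\|_\infty\le|a|$. Inclusion–exclusion gives
$$a_V=\sum_{W\subseteq V}(-1)^{|V\setminus W|}\pi_W(a).\tag{7}$$

**Lemma 4 (Few small eigenvalues).** *Let $a\in\mathcal A_V$ be self-adjoint with $|a|\le L$. Suppose that $\pi_W(a)\ge\gamma$ for every $W\subsetneq V$, where $0<\gamma\le L$. Let $E$ project onto the eigenvectors of $\pi_V(a)$ with eigenvalue at most $\gamma/2$. Then $\|E\|_q$ is bounded by a constant that depends only on $|V|$ and $L/\gamma$.*

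*Proof.* Put $\eta=\gamma/(2L)\le1/2$ and $d=1-a/L$. Then $|d|\le2$, and $0\le\pi_W(d)\le1-2\eta$ for $W\ne V$. On the range of $E$, we have $\pi_V(d)\ge1-\eta$.

Choose an integer $r\ge1$ with $2^{|V|}(1-2\eta)^r\le\frac12(1-\eta)^r$. Applying (7) to $d^r$ gives
$$E\,(d^r)_V\,E\ \ge\ (1-\eta)^rE-2^{|V|}(1-2\eta)^rE\ \ge\ \tfrac12(1-\eta)^rE.$$
The left-hand side has $q$-norm at most $|d|^r\le2^r$. Hence $\|E\|_q\le2\cdot4^r$. ∎

Lemma 4 needs a positive margin $\gamma$. An optimal cover has no margin at the variables that it covers with weight exactly one. The proof of the second main result removes the eigenvectors responsible for this.

**Theorem 4 (Quantum Shearer inequality).** *Let $w$ be a fractional edge cover of $V$ by $u_1,\dots,u_m$. There is a constant $K$, depending only on these sets and weights, such that every state satisfies*
$$1-K\|\rho\|_\alpha\le\sum_jw_j\bigl(1-\|\rho_{u_j}\|_\alpha\bigr)\qquad\text{for all }1<\alpha\le\infty.\tag{8}$$
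*Consequently, if $Q$ is full and $\mathcal F=\emptyset$, then $h^{\mathrm{qu}}_{\alpha,b}(Q)$ is finite exactly when $\delta>0$. In that case, with $K$ taken for an optimal cover,*
$$h_{\alpha,b}(Q)\le h^{\mathrm{qu}}_{\alpha,b}(Q)\le h_{\alpha,b}(Q)+q\log_bK.$$

*Proof.* Here "bounded" means bounded in terms of the sets and weights alone. Delete the atoms of weight zero. Then merge variables that occur in exactly the same atoms into one subsystem. Neither operation changes (8). Let $\gamma=\min_jw_j$.

*Step 1: the dual operator.* Let $X_j$ attain (5) for $\rho_{u_j}$, and place it in the component $u_j$ of $\mathcal A_V$. Define
$$a=\sum_jw_j(1-X_j)-1,\qquad\text{so that }|a|\le2\sum_jw_j.$$
Inequality (8) says that $\mathrm{Tr}\,\rho\,\pi_V(a)\ge-K\|\rho\|_\alpha$. For every $W\subseteq V$,
$$\pi_W(a)=\Big(\sum_{j:\,u_j\not\subseteq W}w_j-1\Big)+\sum_{j:\,u_j\subseteq W}w_j(1-X_j).$$
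The second sum is positive semidefinite. Since $w$ is a cover, $A_v:=\pi_{V\setminus\{v\}}(a)\ge0$ for every $v$.

Suppose that $W$ omits two variables. Some atom contains exactly one of them, and the atoms containing the other already have total weight at least one. Therefore
$$\pi_W(a)\ge\gamma\qquad\text{whenever }|V\setminus W|\ge2.\tag{9}$$

*Step 2: removing the small eigenvalues.* Let $E_v$ be the spectral projector of $A_v$ for the interval $[0,\gamma/2]$. By (9), Lemma 4 applies to $(a_S)_{S\subseteq V\setminus\{v\}}$ in $\mathcal A_{V\setminus\{v\}}$. Thus $\|E_v\|_q$ is bounded.

Let $e,g\in\mathcal A_V$ have the components $e_{V\setminus\{v\}}=E_v$ and $g_{V\setminus\{v\}}=A_vE_v$ for $v\in V$, and no others. Set
$$a'=a+\gamma e,\qquad z=a-(1-e)\,a'\,(1-e)-g.$$
These elements are self-adjoint, and $|e|$, $|g|$, $|a'|$, and $|z|$ are bounded.

If $|V\setminus W|\ge2$, then $\pi_W(e)=\pi_W(g)=0$, so $\pi_W(z)=0$. If $W=V\setminus\{v\}$, then
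$$\pi_W(z)=A_v-(1-E_v)(A_v+\gamma E_v)(1-E_v)-A_vE_v=0.$$
By (7), $\pi_V(z)=z_V$. Hence $\|\pi_V(z)\|_q\le|z|$.

*Step 3: the lower bound on $\pi_V(a)$.* By (9) and the definition of $E_v$, we have $\pi_W(a')\ge\gamma/2$ for every $W\ne V$. Lemma 4 therefore gives a projector $E$ of bounded $q$-norm with $\pi_V(a')\ge-|a'|E$. Also $\pi_V(g)\ge0$. Writing $B=\pi_V(1-e)$, we obtain
$$\pi_V(a)=\pi_V(z)+B\,\pi_V(a')\,B+\pi_V(g)\ \ge\ \pi_V(z)-|a'|\,BEB.$$
The last operator has $q$-norm at most $|z|+|a'|(1+|e|)^2\|E\|_q$, which is bounded. Hölder's inequality now proves (8).

Finally, take an optimal cover of a full query. If $\delta>0$, then (4) and (8) give $\|\rho\|_\alpha\ge\delta/K$ for every feasible state. Classical feasible states are also feasible for the quantum program, so the remaining claims follow from Theorem 3. ∎

### 4.4 The gain from entanglement

For classical states, Lemma 2 gives (8) with $K=1$. We now show that quantum states can require an arbitrarily large constant.

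The *Loomis–Whitney query* $Q_n$ is the full query on $V=[n]$ with atoms $u_j=V\setminus\{j\}$ and no dependencies. Its optimal cover is $w_j=1/(n-1)$, so $C(Q_n)=n/(n-1)$. The triangle is $Q_3$.

**Lemma 5.** *Let $n\ge3$ and $s=1/(2\sqrt{n-1})$. There is a state $\rho$ that is maximally mixed on a subspace of dimension $n(n-1)$ and has $\|\rho_{u_j}\|_\infty\ge(1+s)/n$ for every $j$.*

*Proof.* Each subsystem has an orthonormal basis consisting of *plain symbols* $c\in[n]$ and *pair symbols* $(c,j)$ with $c\ne j$. Let $x^{c,j}$ be the string with $(c,j)$ at position $c$ and $c$ at all other positions. Define unit vectors in $\mathcal H_{u_j}$ by
$$\phi_j=\frac1{\sqrt2}\,|j,\dots,j\rangle+\frac1{\sqrt{2(n-1)}}\sum_{c\ne j}|x^{c,j}_{u_j}\rangle.$$
For $c\ne j$, define unit vectors in $\mathcal H_V$ by
$$\xi_{c,j}=\phi_c\otimes|(c,j)\rangle_c,\qquad \xi'_{c,j}=\phi_j\otimes|c\rangle_j,$$
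where the subscript on a ket gives its position. We classify the strings that occur in these vectors.

- A string with no pair symbol occurs only in a vector $\xi'_{c,j}$. Its majority symbol is $j$ and its other symbol is $c$.
- A string with two pair symbols occurs only in a vector $\xi_{c,j}$. It has $(c',c)$ at some position $c'$, the symbol $(c,j)$ at position $c$, and $c'$ elsewhere. Since $n\ge3$, it determines $c'$ and then $(c,j)$.
- A string of $\xi'_{c,j}$ with one pair symbol determines $j$ from that symbol, and then $c$ from position $j$. The only string of $\xi_{c,j}$ with one pair symbol is $x^{c,j}$, which also occurs in $\xi'_{c,j}$.

Thus the only nonzero inner products between distinct vectors are
$$\langle\xi_{c,j},\xi'_{c,j}\rangle=\frac1{\sqrt2}\cdot\frac1{\sqrt{2(n-1)}}=s.$$
The vectors $\psi_{c,j}=(\xi_{c,j}+\xi'_{c,j})/\sqrt{2(1+s)}$ are therefore orthonormal. Let $\rho$ be their uniform mixture.

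The vector $\psi_{c,j}$ has squared overlap $(1+s)/2$ with each of $\xi_{c,j}$ and $\xi'_{c,j}$. Hence $|\phi_i\rangle\langle\phi_i|\otimes1$ has expectation at least $(1+s)/2$ in $\psi_{c,j}$ when $i\in\{c,j\}$. Each $i$ belongs to a fraction $2/n$ of the ordered pairs, so $\langle\phi_i|\rho_{u_i}|\phi_i\rangle\ge(1+s)/n$. ∎

The third main result shows that this construction is extremal at $\alpha=\infty$.

**Theorem 5 (Gain from entanglement).** *Let $n\ge3$ and $s=1/(2\sqrt{n-1})$.*

1. *Every $n$-party state satisfies*
$$\sum_{j=1}^n\|\mathrm{Tr}_j\rho\|_\infty\le1+\frac{n\sqrt{n-1}}2\,\|\rho\|_\infty,\tag{10}$$
*and the state of Lemma 5 attains equality. Thus the best constant in (8) for the optimal cover of $Q_n$ at $\alpha=\infty$ is $n/(2\sqrt{n-1})$.*

2. *Fix $\alpha>1$ and put $b_n=(n/(1+s))^q$. Then*
$$\lim_{n\to\infty}h_{\alpha,b_n}(Q_n)=\frac32,\qquad \liminf_{n\to\infty}h^{\mathrm{qu}}_{\alpha,b_n}(Q_n)\ge2-\frac2\alpha.$$
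*Moreover, (8) for this cover at order $\alpha$ requires $K\ge\frac12(n-1)^{1/2-2/\alpha}$. For every $\alpha>4$, the two values are therefore separated, and $K$ cannot be chosen independently of the query.*

*Proof. Step 1: reduction to a Gram matrix.* Let $\rho$ be any state, and let $\phi_j$ now denote a top unit eigenvector of $\rho_{u_j}=\mathrm{Tr}_j\rho$. Define isometries $\Lambda_j:\mathcal H_j\to\mathcal H_V$ by $\Lambda_j\xi=\phi_j\otimes\xi$. Combine them into $\Lambda=(\Lambda_1,\dots,\Lambda_n):\bigoplus_j\mathcal H_j\to\mathcal H_V$.

The Hermitian matrix $M=\Lambda^\dagger\Lambda-1$ has zero diagonal blocks, so it is traceless. The operators $\Lambda\Lambda^\dagger$ and $\Lambda^\dagger\Lambda$ have the same nonzero eigenvalues. Hence
$$\sum_j\|\rho_{u_j}\|_\infty-1=\mathrm{Tr}\,\rho(\Lambda\Lambda^\dagger-1)\le\|\rho\|_\infty\,\mathrm{Tr}\,M_+=\tfrac12\|\rho\|_\infty\|M\|_1.$$
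For (10), it remains to prove $\|M\|_1\le n\sqrt{n-1}$.

*Step 2: dualizing the trace norm.* Choose a Hermitian unitary $U$ with $\|M\|_1=\mathrm{Tr}\,MU$, and denote its blocks by $U_{kj}:\mathcal H_j\to\mathcal H_k$. For $j\ne k$, apply $U_{kj}$ to the factor $\mathcal H_j$ of $\phi_k$. This gives a vector $U_{kj}\phi_k\in\mathcal H_{u_j}$. For an orthonormal basis $(e_i)$ of $\mathcal H_j$,
$$\mathrm{Tr}(\Lambda_j^\dagger\Lambda_kU_{kj})=\sum_i\langle\phi_j\otimes e_i,\ \phi_k\otimes U_{kj}e_i\rangle=\langle\phi_j,U_{kj}\phi_k\rangle.$$
With $\chi_j=\sum_{k\ne j}U_{kj}\phi_k$, the Cauchy–Schwarz inequality gives
$$\|M\|_1=\sum_j\langle\phi_j,\chi_j\rangle\le\sqrt n\,\Big(\sum_j\|\chi_j\|^2\Big)^{1/2}.\tag{11}$$

*Step 3: bounding the cross terms.* For $l\ne k$ and any $j$, let $r(j,l,k)=\|U_{jl}\phi_k\|^2$. Here $U_{jl}$ maps the factor $\mathcal H_l$ of $\phi_k$ to a fresh copy of $\mathcal H_j$. Since $U$ is unitary, $\sum_jr(j,l,k)=1$.

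Let $j,k,l$ be distinct. Leaving the other subsystems implicit, regard $\phi_k$ as a vector in $\mathcal H_j\otimes\mathcal H_l$ and $\phi_l$ as a vector in $\mathcal H_k\otimes\mathcal H_j$. Since $U$ is Hermitian,
$$\bigl\langle(U_{kj}\otimes1)\phi_k,\ (1\otimes U_{lj})\phi_l\bigr\rangle=\bigl\langle(1\otimes U_{jl})\phi_k,\ (U_{jk}\otimes1)\phi_l\bigr\rangle.$$
The modulus of this number is at most $\frac12\bigl(r(j,l,k)+r(j,k,l)\bigr)$. Expanding the square therefore gives
$$\|\chi_j\|^2\le\sum_{k\ne j}r(k,j,k)+\sum_{\substack{k,l\ne j\\k\ne l}}r(j,l,k).$$
Sum over $j$, and rename $j$ as $l$ in the first term. We obtain
$$\sum_j\|\chi_j\|^2\le\sum_{k\ne l}\ \sum_{j\ne l}r(j,l,k)\le n(n-1).$$
Together with (11), this proves (10).

For the state of Lemma 5, the left-hand side of (10) is at least $1+s$ and the right-hand side equals $1+s$. So equality holds. Dividing (10) by $n-1$ and rearranging gives (8) with the stated constant.

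*Step 4: the separation.* At the base $b_n$, we have $b_n^{-1/q}=(1+s)/n$ and
$$\delta=\frac{s}{n-1}=\frac1{2(n-1)^{3/2}}.$$
The state of Lemma 5 is feasible because $\|\cdot\|_\alpha\ge\|\cdot\|_\infty$. By Theorem 3 and the flat spectrum of this state,
$$h_{\alpha,b_n}(Q_n)=\frac{\ln\bigl(2(n-1)^{3/2}\bigr)}{\ln\bigl(n/(1+s)\bigr)},\qquad h^{\mathrm{qu}}_{\alpha,b_n}(Q_n)\ge\frac{\ln\bigl(n(n-1)\bigr)}{q\ln\bigl(n/(1+s)\bigr)}.$$
These expressions tend to $3/2$ and $2/q=2-2/\alpha$. Finally, applying (8) to the same state gives
$$K\ge\frac{\delta}{\|\rho\|_\alpha}=\delta\,\bigl(n(n-1)\bigr)^{1/q}\ge\tfrac12(n-1)^{1/2-2/\alpha}.\qquad∎$$

**Example 3.** For the triangle at $\alpha=\infty$, both programs are finite exactly when $b<3$. At $b=3/(1+1/\sqrt8)$, the classical size bound is exactly $4\sqrt2\approx5.66$ and the quantum one is exactly $6$.

## 5 Discussion

Above order one, the program of [1] carries quantitative information: its critical base determines $C(Q)$. Theorem 3 also shows how limited this is for databases. If $C=C(Q)>1$, the program gives a finite bound for relations of size $N$ exactly when
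$$1-\frac1\alpha<\frac{\ln\bigl(C/(C-1)\bigr)}{\ln N}.$$
Together with Theorem 1, this rules out every fixed positive order other than one on large inputs. Even in the finite range, Bernoulli's inequality gives $\delta<b^{-C/q}$, so the value is strictly larger than $C$.

The closed formula cannot extend to all dependencies. For fixed $b$, it tends to $C(Q)$ as $\alpha\downarrow1$. The program is sound, however, and some queries with dependencies have outputs larger than $\mathrm{rmax}(D)^{C(Q)}$ [3].

Theorem 4 also shows that a constant in [7] is optimal. Lemma 5 of that paper constructs states of unbounded entropy whose proper marginals all have entropy at most $q\log n$. The critical base of $Q_n$ is $n^q$, so no smaller constant works, even for entangled states.

We have not decided whether (8) holds with $K=1$ for $1<\alpha\le4$. Our quantum results also do not determine the critical base for queries with dependencies or projections. Projections can change it: the query $R_0(x)\leftarrow R_1(x,y)$ has a finite classical value, while maximally entangled states make its quantum value infinite at every base.

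## 6 Conclusion

For orders above one, the Rényi program is finite precisely below a critical base fixed by the color number, and it has an explicit value when there are no dependencies. For full queries without dependencies, entanglement preserves the critical base and increases the size bound by at most a factor depending on the query and the order. That factor is unbounded over queries for $\alpha>4$. For the Loomis–Whitney query $Q_n$ at $\alpha=\infty$, its largest value over all subcritical bases is exactly $n/(2\sqrt{n-1})$.
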